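\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Fit}{Fit}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Federated Functional Boosting at a Linear Rate,\\ with the Optimal Radius under Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the federated functional minimization problem of Shen, Hassani, Kale and Karbasi, in which $N$ clients learn a function with values in $\R^c$ by exchanging weak learners of edge $\gamma$. When the clients share a feature distribution, their FFGB method has squared error $\tilde O(T^{-1/2})$ after $T$ rounds. Under the same assumptions, which allow nonsmooth losses, we obtain an exponentially small error. For fixed $c$ and $N$, accuracy $\epsilon$ takes $O(\gamma^{-1}\log(1/\epsilon))$ weak learners per client. When the feature distributions differ, we converge at the same rate to a neighborhood of the minimizer whose radius is independent of $\gamma$ and can be quadratically smaller than the known one. Among algorithms that combine weak learners pointwise, the rate is optimal for fixed $c$ and $N$, and the radius is optimal including its constant. Finally, the neighborhood disappears if the feature densities are comparable and each client knows its own.
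\end{abstract}

\section{Introduction}

In federated learning, clients train a common model while keeping their data local. Shen, Hassani, Kale and Karbasi \cite{shen} introduced a nonparametric version of this task. The variable is a square-integrable function, and the clients communicate through the functions returned by a weak learning oracle. Their main theorem concerns clients with a common feature distribution and arbitrary label distributions. It shows that federated functional gradient boosting (FFGB) has squared error $\tilde O(T^{-1/2})$ after $T$ rounds of $\sqrt T$ local steps. To guarantee distance $\epsilon$ from the minimizer, this bound asks for about $\epsilon^{-4}$ rounds and $\epsilon^{-6}$ weak learners per client.

A polynomial rate is natural for a nonsmooth problem in a Hilbert space. This problem, however, consists of one $c$-dimensional convex problem for each feature vector $x$, where $c$ is the number of outputs. One can therefore try to run a cutting-plane method at all $x$ at once. There are two obstacles. First, local subgradients cancel near the minimizer, so their average seems to require ever higher precision. Second, the oracle is accurate only in mean square. It may corrupt the messages at a fixed fraction of the points in every round, and a single wrong cut can discard the minimizer at such a point. We overcome both obstacles with a number of weak learners per iteration that does not depend on $\epsilon$.

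\paragraph{Contributions.} Distances below are in units of $G/\mu$, where $G$ bounds the subgradients and $\mu$ is the regularization parameter.
\begin{enumerate}
\item \textbf{A linear rate in the semi-heterogeneous setting.} Under the hypotheses of \cite[Theorem 1]{shen}, we reach distance $\epsilon$ in $O(c\log(2c/\epsilon))$ rounds with $O(c\gamma^{-1}\log(2cN)\log(2c/\epsilon))$ weak learners per client (Theorem \ref{thm:semi}). The output is a plain sum of $\lceil\gamma^{-1}\ln(4/\epsilon)\rceil$ weak learners. The rate remains linear with one local step per round.
\item \textbf{A matching lower bound.} For $\gamma\le1/2$, every client needs $\Omega(\gamma^{-1}\log(1/(N\epsilon)))$ weak learners in any pointwise algorithm (Theorem \ref{thm:lower}). This class, defined in Section \ref{sec:fed}, contains FFGB and our methods.
\item \textbf{The optimal radius in the fully-heterogeneous setting.} Let $\omega$ be the mean total variation distance between the local feature distributions and their average. The squared radius in \cite[Theorem 2]{shen} is at best of order $\omega/\gamma^2$. We replace it by a quantity between $4\omega^2$ and $4\omega$, approach it at a linear rate, and show that no pointwise algorithm can guarantee less (Theorems \ref{thm:full} and \ref{thm:radius}).
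\item \textbf{Exact convergence under overlap.} If the feature densities are within a factor $\kappa$ of a common reference and each client knows its own, we converge to the exact minimizer at a cost polylogarithmic in $\kappa$ (Theorem \ref{thm:overlap}).
\end{enumerate}

\subsection{Related work}

The closest work is \cite{shen}, whose theorems we number as in the arXiv version. On one machine, Grubb and Bagnell \cite{grubb} proved that gradient boosting converges linearly for smooth strongly convex objectives, and gave variants with rate $O(\log T/T)$ without smoothness. Our routine $\Fit$ is their repeated projection step. Recent fast rates for Newton boosting \cite{zoz} also require smoothness. Cortes et al.\ \cite{cortes} showed that standard convex ensembles can fail with several source domains, which is related in spirit to Theorem \ref{thm:radius}.

A weak learning oracle is a contractive compressor in the sense of distributed optimization, where $\Fit$ appears as repeated compression \cite{huang}. Error feedback gives linear rates for smooth strongly convex problems \cite{ef21}, with a dependence on the condition number. For nonsmooth problems, the rates we know of are polynomial \cite{karimireddy,safeef}, and there are polynomial lower bounds \cite{arjevani,safeef}. The hard instances in those bounds couple a growing number of coordinates, so they do not apply for fixed $c$.

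Several of our tools have classical origins. Tsitsiklis and Luo \cite{tl} analyzed a distributed center-of-gravity method with high-precision gradients, which Algorithm \ref{alg:direct} adapts. They also gave a scalar two-party protocol that narrows either the argument or the derivative at each step, and Algorithm \ref{alg:step} follows the same principle. Low-precision cuts for finite sums appear in \cite{ghadiri}, and compressing the difference from a stored gradient is standard \cite{ef21}. Rewinding a corrupted conversation is an idea from interactive coding \cite{schulman}, and emphasizing the points that lag behind is the basic idea of boosting \cite{fs}. Algorithm \ref{alg:rewind} combines these last two ideas to run a protocol at every point through a mean-square oracle.

\section{Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $B(z,r)$ for a closed ball, $\Pi_P$ for the projection onto a closed convex set $P$, and $\mathbf e$ for a fixed unit vector. We abbreviate $\frac1N\sum_{i=1}^N$ to $\avg_i$. For a measure $\nu$ on the feature space $\mathcal X$, the norms of $L^2(\nu)$ and $L^\infty(\nu)$ are $\|\cdot\|_\nu$ and $\|\cdot\|_{\nu,\infty}$. The constants hidden by $O(\cdot)$ in our theorems are absolute.

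\subsection{Weak learning in weighted $L^2$ space}

Client $i$ has a feature distribution $\alpha_i$ and a weak learning oracle. As in \cite{shen}, on any query $\psi\in L^2(\alpha_i)$ the oracle returns a measurable $h:\mathcal X\to\R^c$ with
\begin{equation}\label{eq:oracle}
\|h-\psi\|_{\alpha_i}\le(1-\gamma)\|\psi\|_{\alpha_i},\qquad 0<\gamma\le1 .
\end{equation}
Nothing else is assumed about $h$. For $\rho\in(0,1)$, the routine $\Fit_i(\psi,\rho)$ makes $\lceil\gamma^{-1}\ln(1/\rho)\rceil$ calls, each on $\psi$ minus the sum of the earlier answers. It returns the sum $\hat\psi$ of all answers, which satisfies $\|\hat\psi-\psi\|_{\alpha_i}\le\rho\|\psi\|_{\alpha_i}$.

\subsection{Convex bodies}

Let the uniform distribution on a convex body $P\subset\R^c$ have mean $z$ and covariance $S^2$, with $S$ symmetric positive definite. We use two known facts.
\begin{itemize}
\item[(G1)] Every $q\in P$ satisfies $\|S^{-1}(q-z)\|\le c+1$ \cite[Theorem 4.1]{kls}.
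\item[(G2)] For $v\ne0$ and $t\ge0$, the set $\{q\in P:\langle v,S^{-1}(q-z)\rangle\ge t\|v\|\}$ has at least a fraction $1/e-t$ of the volume of $P$ \cite[Theorem 3]{bv}. The case $t=0$ is Gr\"unbaum's inequality.
\end{itemize}

\section{Federated Functional Minimization}\label{sec:fed}

Let $\beta_i^x$ be the label distribution of client $i$ at $x$, and let the loss $\ell(z,y)$ be convex in $z\in\R^c$. Put $\ell_i(x,z)=\E_{y\sim\beta_i^x}\ell(z,y)$ and $\mathcal R_i[f]=\int\ell_i(x,f(x))\,d\alpha_i$, and take these to be finite. With $\alpha=\avg_i\alpha_i$ and $\mu>0$, we seek
\[
f^*=\arg\min_{f\in L^2(\alpha)}\ \avg_i\Big(\mathcal R_i[f]+\frac\mu2\|f\|_{\alpha_i}^2\Big).
\]
Let $\ell_i'(x,z)$ be the subgradient of $\ell_i(x,\cdot)$ at $z$ of least norm, so that $\ell_i'(\cdot,f(\cdot))$ is a subgradient of $\mathcal R_i$ at $f$. The densities $w_i=d\alpha_i/d\alpha$ satisfy $\avg_iw_i=1$ and $0\le w_i\le N$. Since the objective is an integral, for almost every $x$ we have
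\begin{equation}\label{eq:pointwise}
f^*(x)=\arg\min_{z\in\R^c}\ \avg_i w_i(x)\ell_i(x,z)+\frac\mu2\|z\|^2 .
\end{equation}
Following \cite{shen}, the problem is \emph{semi-heterogeneous} if $\alpha_i=\alpha$ for all $i$, and \emph{fully heterogeneous} otherwise.

In a round, the clients call their oracles and the server relays the resulting weak learners to all clients, as in FFGB. We call an algorithm \emph{pointwise} if it satisfies two conditions.
\begin{itemize}
\item The value at $x$ of each query of client $i$ is a measurable function of that client's data at $x$ and of the values at $x$ of all earlier weak learners.
\item The output at $x$ is a measurable function of the values of the weak learners at $x$.
\end{itemize}
In our lower bounds these functions may depend arbitrarily on the instance, so the exchange of step sizes, norms and other scalars is free. FFGB and its clipped variant, started from zero, are pointwise.

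\subsection{The semi-heterogeneous setting}

We first describe the method at a single point $x$. Client $i$ holds the convex function $\phi_i(z)=\ell_i(x,z)+\frac\mu2\|z\|^2$, with subgradient $g_i(z)=\ell_i'(x,z)+\mu z$, and a radius $R>0$ is public. Fix
\[
b=c+1,\qquad \delta=\frac1{3200Nb^2},\qquad \lambda=1+\frac1{16c}.
\]
Algorithm \ref{alg:step} maintains a body $P$, a scale $\Delta$, a stored slope $a_i$ for each client, and an estimate $\bar z$. Each client reports how far its subgradient is from its stored slope. By convexity, a large deviation at one client already gives a valid cut. If all deviations are small, the average subgradient is known accurately at scale $\Delta$. It then either gives a cut or shows that $\Delta$ can be halved.

\begin{algorithm}[ht]
\caption{One step at a single point}\label{alg:step}
\begin{algorithmic}[1]
\Statex Initial state: $P=B(0,R)$, $\Delta=2\mu R^2$, $a_1=\dots=a_N=0$, $\bar z=0$.
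\State Let $z$ and $S^2$ be the centroid and covariance of $P$.
\State The \emph{message} of client $i$ is $m_i=\Pi_{B(0,1)}\big(S(g_i(z)-a_i)/(40N\Delta)\big)$.
\State Receive a \emph{record} $(\hat m_1,\dots,\hat m_N)$. Put $\hat g_i=a_i+40N\Delta S^{-1}\hat m_i$ and $\hat g=\avg_i\hat g_i$.
\If{$\|\hat m_i\|\ge1/2$ for some $i$}
\State \textsc{Cut}$(\hat m_i)$ for the first such $i$. \Comment{case (a)}
\ElsIf{$\|S\hat g\|\ge\Delta/(4b)$}
\State \textsc{Cut}$(S\hat g)$. \Comment{case (b)}
\Else
\State $\bar z\gets\Pi_{B(\bar z,\sqrt{\Delta/\mu})}(z)$; \ $a_i\gets\hat g_i$ for all $i$; \ then $\Delta\gets\Delta/2$. \Comment{case (c)}
\EndIf
\Statex \textsc{Cut}$(v)$ replaces $P$ by $\{q\in P:\langle v,S^{-1}(q-z)\rangle\le\|v\|/10\}$.
\end{algorithmic}
\end{algorithm}

The state is determined by $R$ and the list of records, so it is public. Entry $i$ of a record is \emph{accurate} if $\|\hat m_i-m_i\|\le\delta$, where $m_i$ is the message in the state produced by the preceding records. A record is accurate if all its entries are. The tolerance $\delta$ stays the same throughout the run.

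The oracle cannot make the records accurate at every $x$. However, each client sees its own weak learners, so it knows where its entries were wrong. Algorithm \ref{alg:rewind} keeps a separate list at each $x$. In the audit step, each client signals how much of the list it accepts, and the list is shortened accordingly. In the extension step, the next message is sent with an amplitude that decreases geometrically in the length of the list. Points that have fallen behind thus carry more of the norm of the query, and \eqref{eq:oracle} forces the oracle to attend to them.

\begin{algorithm}[ht]
\caption{\textsc{Rewind}$(R,n,\rho)$, for a public function $R:\mathcal X\to(0,\infty)$}\label{alg:rewind}
\begin{algorithmic}[1]
\State Start with an empty list at every $x$. All operations other than $\Fit$ act pointwise.
\For{$n$ iterations of two rounds each}
\State Client $i$ finds the largest $r_i$ such that its entries in the first $r_i$ records are accurate.
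\State \emph{Audit:} client $i$ publishes $\hat A_i=\Fit_i(R\lambda^{-r_i}\mathbf e,\rho)$.
\State Choose $d\in\{0,\dots,\text{length of the list}\}$ with $R\lambda^{-d}$ closest to $\max_i\|\hat A_i\|$ (the least $d$ in a tie).
\State Keep only the first $d$ records, and put $u=R\lambda^{-d}$.
\State \emph{Extension:} client $i$ computes its next message $m_i$ and publishes $\hat\psi_i=\Fit_i(u\,m_i,\rho)$.
\State Append the record $(\hat\psi_1/u,\dots,\hat\psi_N/u)$.
\EndFor
\State \Return $f^{\rm R}$, where $f^{\rm R}(x)$ is the estimate $\bar z$ produced by the list at $x$.
\end{algorithmic}
\end{algorithm}

We also use the simpler Algorithm \ref{alg:direct}, which sends subgradients at high precision. Its cost has a second factor $\log(1/\epsilon)$, but does not depend on $N$.

\begin{algorithm}[ht]
\caption{\textsc{Direct}$(R,n,\rho)$}\label{alg:direct}
\begin{algorithmic}[1]
\State $P_0=B(0,R)$. All operations other than $\Fit$ act pointwise.
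\For{$t=1,\dots,n$}
\State Let $z_t$ be the centroid of $P_{t-1}$. Client $i$ publishes $\hat\psi_{i,t}=\Fit_i(\ell_i'(\cdot,z_t),\rho)$.
\State In the clipped version, replace $\hat\psi_{i,t}$ by $\Pi_{B(0,G)}(\hat\psi_{i,t})$.
\State $\hat g_t=\mu z_t+\avg_i\hat\psi_{i,t}$; \quad $P_t=\{q\in P_{t-1}:\langle\hat g_t,q-z_t\rangle\le0\}$.
\EndFor
\State \Return the minimizer $f^{\rm D}$ over $P_0$ of $V(q)=\max_t\{\langle\hat g_t,q-z_t\rangle+\frac\mu2\|q-z_t\|^2\}$.
\end{algorithmic}
\end{algorithm}

The complete method spends one round on choosing $R$. It then runs \textsc{Rewind} if $N\le1/\epsilon$ and \textsc{Direct} otherwise, and finally fits the result by a sum of weak learners. The parameters are given in Appendix \ref{app:semi}. Our only regularity condition is Assumption 1 of \cite{shen}.

\begin{assumption}\label{ass:2}
For all $i$ and $f\in L^2(\alpha)$, the subgradients of $\mathcal R_i$ at $f$ have $L^2(\alpha_i)$ norm at most $G$.
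\end{assumption}

\begin{theorem}[Linear convergence]\label{thm:semi}
Suppose that $\alpha_i=\alpha$ for all $i$, that Assumption \ref{ass:2} holds, and that the oracles satisfy \eqref{eq:oracle}. For every $\epsilon\in(0,1]$, a deterministic pointwise algorithm finds $f$ with $\|f-f^*\|_\alpha\le\epsilon G/\mu$. It uses $O(c\log(2c/\epsilon))$ rounds and
\[
O\Big(\frac c\gamma\,\log\big(2c\min\{N,1/\epsilon\}\big)\,\log\frac{2c}\epsilon\Big)
\]
oracle calls per client. The output is a sum of $\lceil\gamma^{-1}\ln(4/\epsilon)\rceil$ weak learners.
\end{theorem}

For $\gamma<1$, the bound for FFGB does not tend to zero unless the number of local steps grows. Giving each oracle call its own round shows that such growth is unnecessary.

\begin{corollary}
Under the same conditions, $T$ rounds with at most one oracle call per client per round suffice for
\[
\|f-f^*\|_\alpha\le\frac{2cG}\mu\exp\Big(-\frac{\gamma T}{C\,c\log(2cN)}\Big),
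\]
where $C$ is an absolute constant.
\end{corollary}

(If the right side exceeds $G/\mu$, the zero function suffices.) The next result shows that a linear rate is the best possible.

\begin{theorem}[Lower bound on oracle calls]\label{thm:lower}
For all $c,N\ge1$, $G,\mu>0$ and $\gamma\in(0,1)$, there are a semi-heterogeneous instance satisfying Assumption \ref{ass:2} and a rule for answering queries in accordance with \eqref{eq:oracle} with the following property. If client $i$ makes $M_i$ calls in a pointwise algorithm, then the output satisfies
\[
\|f-f^*\|_\alpha\ge\frac{G}{\mu N}(1-\gamma)^{\min_iM_i}.
\]
\end{theorem}

Hence, for fixed $c$ and $N$, $\gamma\le1/2$ and small $\epsilon$, the optimal number of calls per client for pointwise algorithms is $\Theta(\gamma^{-1}\log(1/\epsilon))$.

\subsection{The fully-heterogeneous setting}

The weak learners of client $i$ are now uncontrolled wherever $w_i=0$. We measure heterogeneity by the function
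\[
\tau(x)=\avg_i|w_i(x)-1| .
\]
Let $\omega=\avg_i\mathrm{TV}(\alpha,\alpha_i)$. Since $0\le\tau\le2$ and $\int\tau\,d\alpha=2\omega$, we have
\begin{equation}\label{eq:tau}
4\omega^2\le\|\tau\|_\alpha^2\le4\omega ,
\end{equation}
with equality on the left when $\tau$ is constant.

One uncontrolled client can stall \textsc{Rewind} at a point. But $\tau>1/N$ at any such point, so a coarse answer is enough there. We therefore run the clipped version of \textsc{Direct} to accuracy about $1/N$, and project the output of \textsc{Rewind} onto a small ball around the result. The algorithm needs no knowledge of $w_i$ or $\tau$. We use Assumption 2 of \cite{shen}.

\begin{assumption}\label{ass:inf}
For all $i$ and $f\in L^\infty(\alpha_i)$, the subgradients of $\mathcal R_i$ at $f$ have $L^\infty(\alpha_i)$ norm at most $G$.
\end{assumption}

\begin{theorem}[Linear convergence to a neighborhood]\label{thm:full}
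Let Assumption \ref{ass:inf} hold. Suppose that the oracles satisfy \eqref{eq:oracle}, or that they satisfy its analogue in $\|\cdot\|_{\alpha_i,\infty}$. For all $\epsilon,\theta\in(0,1]$, a deterministic pointwise algorithm finds $f$ with
\[
\|f-f^*\|_\alpha\le\frac G\mu\big((1+\theta)\|\tau\|_\alpha+\epsilon\big).
\]
It uses $O(c\log(2c/\epsilon))$ rounds and $O\big(\frac c\gamma\log(2c\min\{N/\theta,1/\epsilon\})\log\frac{2c}\epsilon\big)$ oracle calls per client.
\end{theorem}

Theorem 2 of \cite{shen} requires the $L^\infty$ oracle, and its proof takes the feasible set to be an $L^\infty$ ball of radius $B\ge2G/(\mu\gamma)$. This ball contains $f^*$ by \eqref{eq:pointwise}, so the two results concern the same minimizer. The limiting squared error there is of order $GB\omega/(\mu\gamma)\ge2G^2\omega/(\mu\gamma)^2$. By \eqref{eq:tau}, we remove the factor $\gamma^{-2}$, and we gain a further factor $\omega$ when the heterogeneity is evenly spread. As a function of $\|\tau\|_\alpha$, the new radius cannot be reduced.

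\begin{theorem}[Optimality of the radius]\label{thm:radius}
For every even $N$ and $t\in(0,1]$, there is an instance satisfying Assumption \ref{ass:inf}, with $\|\tau\|_\alpha=t$ and $\gamma=1$, on which every pointwise algorithm has $\|f-f^*\|_\alpha\ge Gt/\mu$.
\end{theorem}

\subsection{Overlapping feature distributions}

The instance in Theorem \ref{thm:radius} has points that some clients never see. When the distributions overlap, each client can instead weight its function $\phi_i$ by its own density. This covers, for example, clients that give different positive weights to a common pool of feature vectors.

\begin{theorem}[Exact convergence under overlap]\label{thm:overlap}
Suppose that $d\alpha_i=p_i\,d\nu$ for a measure $\nu$, where $1\le p_i\le\kappa$, the bound $\kappa$ is public, and client $i$ knows $p_i$. Let Assumption \ref{ass:2} and \eqref{eq:oracle} hold. For every $\epsilon\in(0,1]$, a deterministic algorithm finds $f$ with $\|f-f^*\|_\alpha\le\epsilon G/\mu$. It uses $O(c\log(2c\kappa/\epsilon))$ rounds and $O\big(\frac c\gamma\log(2cN\kappa)\log\frac{2c\kappa}\epsilon\big)$ oracle calls per client.
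\end{theorem}

\section{Limitations and practical considerations}

We have counted rounds and oracle calls. Our methods also compute centroids and covariances in $\R^c$, which is trivial for $c=1$ and expensive for large $c$. They need all clients in every round. They apply \eqref{eq:oracle} to queries other than residual subgradients, as the assumption permits, and a practical learner may have a smaller edge on these queries. We have not run experiments.

The bound for FFGB does not involve $c$, so our improvement is for accuracies at which $1/\epsilon$ exceeds a small power of $c$. We do not determine whether the factor $c\log(2cN)$ is necessary. We also do not treat the Wasserstein bound for the square loss in \cite[Theorem 3]{shen}.

\appendix

\section{Analysis of the three algorithms}

We first turn the assumptions into pointwise statements.

\begin{lemma}\label{lem:envelope}
Under Assumption \ref{ass:2}, there is a function $G_i$ with $\|G_i\|_{\alpha_i}\le G$ such that $\ell_i(x,\cdot)$ is $G_i(x)$-Lipschitz for $\alpha_i$-almost every $x$. Under Assumption \ref{ass:inf} one can take $G_i\equiv G$. In both cases $\|f^*\|_\alpha\le G/\mu$.
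\end{lemma}

\begin{proof}
Enumerate $\mathbb Q^c$ as $q_1,q_2,\dots$ and put $G_i(x)=\sup_k\|\ell_i'(x,q_k)\|$. The maximum over $k\le n$ equals $\|\ell_i'(x,f_n(x))\|$ for a simple function $f_n$. Assumption \ref{ass:2} and monotone convergence therefore give $\|G_i\|_{\alpha_i}\le G$. Assumption \ref{ass:inf}, applied to constant functions, gives $G_i\le G$ almost everywhere. The subgradient inequality gives the Lipschitz bound on $\mathbb Q^c$, and continuity extends it to $\R^c$. Finally, \eqref{eq:pointwise} and Jensen's inequality give $\mu^2\|f^*(x)\|^2\le(\avg_iw_iG_i)^2\le\avg_iw_iG_i^2$, whose integral against $\alpha$ is at most $G^2$.
\end{proof}

We set $\ell_i(x,\cdot)=0$ on the exceptional $\alpha_i$-null set, which does not change the problem. All functions built by the algorithms are measurable, because each operation is Borel in finitely many earlier values.

\begin{lemma}[A single point]\label{lem:step}
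For every list of records, the estimate of Algorithm \ref{alg:step} satisfies $\|\bar z\|\le5R$. Suppose further that the $\phi_i:\R^c\to\R$ are convex with subgradients $g_i$, and that $\avg_i\|g_i(0)\|\le\mu R$. Let $F=\avg_i\phi_i$ be $\mu$-strongly convex with minimizer $z^*$, and $L$-Lipschitz on $B(0,R)$, where $L\ge\mu R$. If the first $r$ records are accurate, then, whatever the later records are,
\[
\|\bar z-z^*\|\le25\Big(\frac{cL}{\mu R}\Big)^{1/4}R\lambda^{-r}.
\]
\end{lemma}

\begin{proof}
Every cut keeps a neighborhood of the centroid, so the state is defined for arbitrary records. Starting from a state with scale $\Delta$, the total later movement of $\bar z$ is at most
\begin{equation}\label{eq:move}
\sqrt{\Delta/\mu}\,\sum_{k\ge0}2^{-k/2}=(2+\sqrt2)\sqrt{\Delta/\mu}.
\end{equation}
For the initial state this is less than $5R$, which proves the first claim.

Put $P_0=B(0,R)$ and $\sigma=1/(80b)$. Strong convexity gives $\|z^*\|\le\|\avg_ig_i(0)\|/\mu\le R$. For a given state define
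\begin{align*}
Q&=\{q\in P_0:F(q)\le F(z^*)+\sigma\Delta\},\\
D_i(q)&=\phi_i(q)-\langle a_i,q\rangle-\min_{p\in P}\big(\phi_i(p)-\langle a_i,p\rangle\big).
\end{align*}
We show that the following invariants hold as long as the records are accurate:
\[
\text{(I1)}\ \ Q\subseteq P;\qquad
\text{(I2)}\ \ \avg_iD_i(q)\le\Delta\ \text{ for all }q\in Q;\qquad
\text{(I3)}\ \ \mu\|\bar z-z^*\|^2\le\Delta .
\]
Initially (I1) and (I3) are clear. Also $D_i(q)\le\phi_i(q)-\phi_i(0)+R\|g_i(0)\|$, whose average is at most $\sigma\Delta+\Delta/2$ on $Q$. This gives (I2). A cut can only decrease $D_i$, and leaves $Q$, $\Delta$ and $\bar z$ unchanged. So in cases (a) and (b) only (I1) needs checking.

\emph{Case (a).} Let $q\in Q$. All $D_j(q)$ are nonnegative by (I1). The subgradient inequality and (I2) give
\[
\langle g_i(z)-a_i,q-z\rangle\le D_i(q)\le N\Delta .
\]
The message $m_i$ is $S(g_i(z)-a_i)/(40N\Delta)$ times a factor in $(0,1]$, so $\langle m_i,S^{-1}(q-z)\rangle\le1/40$. By (G1),
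\[
\langle\hat m_i,S^{-1}(q-z)\rangle\le\tfrac1{40}+\delta b\le\tfrac1{20}\le\|\hat m_i\|/10 .
\]
Thus $q$ survives the cut.

Outside case (a), we have $\|m_i\|<1/2+\delta<1$ for all $i$, so the projection changed no message. Hence $\hat g_i-g_i(z)=40N\Delta S^{-1}(\hat m_i-m_i)$, and (G1) gives
\begin{equation}\label{eq:slope}
|\langle\hat g_i-g_i(z),p-z\rangle|\le40N\Delta\delta b=\sigma\Delta\qquad\text{for all }p\in P.
\end{equation}

\emph{Case (b).} For $q\in Q$, convexity and \eqref{eq:slope} give
\[
\langle S\hat g,S^{-1}(q-z)\rangle\le F(q)-F(z)+\sigma\Delta\le2\sigma\Delta=\frac\Delta{40b}\le\|S\hat g\|/10 .
\]
Again $q$ survives.

\emph{Case (c).} The set $Q$ shrinks and $P$ is unchanged, so (I1) persists. By (G1), $|\langle\hat g,p-z\rangle|\le\Delta/4$ on $P$. By convexity and \eqref{eq:slope}, every $p\in P$ satisfies $\phi_i(p)-\langle\hat g_i,p\rangle\ge\phi_i(z)-\langle\hat g_i,z\rangle-\sigma\Delta$. With the new slopes, for $q\in Q$ we therefore have
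\[
\avg_iD_i(q)\le F(q)-F(z)-\langle\hat g,q-z\rangle+\sigma\Delta\le(2\sigma+\tfrac14)\Delta\le\Delta/2 .
\]
This is (I2) at the new scale. Since $z^*\in P$, strong convexity gives
\[
\mu\|z-z^*\|^2\le\langle\avg_ig_i(z),z-z^*\rangle\le(\tfrac14+\sigma)\Delta\le\Delta/2 .
\]
By (I3), the ball onto which $z$ is projected contains $z^*$. The projection does not increase the distance to $z^*$, so (I3) holds at the new scale.

Now consider the state after $r$ accurate records, $j$ of which led to case (c). Then $\Delta=2\mu R^22^{-j}$. By (G2), each of the $r-j$ cuts kept at most a fraction $1-1/e+1/10<3/4$ of the volume. The Lipschitz bound shows that $Q$ contains $z^*+\vartheta(P_0-z^*)$ for $\vartheta=\sigma2^{-j}\mu R/L\le1$. So (I1) gives $\vartheta\le(3/4)^{(r-j)/c}$. Multiplying by the inequality $2^{-j}\le(3/4)^{j/c}$ yields
\[
4^{-j}\le\frac{L}{\sigma\mu R}\Big(\frac34\Big)^{r/c}\le\frac{160cL}{\mu R}\,\lambda^{-4r},
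\]
where we used $\ln(4/3)>1/4\ge4c\ln\lambda$. By (I3) and \eqref{eq:move}, the final error is at most $(3+\sqrt2)\sqrt2\,R\,2^{-j/2}$. The claim follows because $(3+\sqrt2)\sqrt2\cdot160^{1/4}<25$.
\end{proof}

In \textsc{Rewind}, let $r(x)=\min_ir_i(x)$ be the number of leading accurate records at $x$. Define the potential $A=R\lambda^{-r}=\max_iR\lambda^{-r_i}$, and let $A_n$ denote its value after $n$ iterations. Note that $A\le R$ always.

\begin{lemma}[Rewinding]\label{lem:rewind}
Let $\nu$ be a measure with $R\in L^2(\nu)$, let $U\subseteq\mathcal X$ be measurable, and let $\xi\in(0,1]$. Suppose that every use of $\Fit$ in \textsc{Rewind}, on a query $\psi$, returns $\hat\psi$ with
\[
\|\one_U(\hat\psi-\psi)\|_\nu\le\rho_\xi\|\psi\|_\nu,\qquad\text{where }\ \rho_\xi=\frac{\xi\delta}{18\sqrt{cN}} .
\]
Then $\|\one_UA_n\|_\nu^2\le\lambda^{-n}\|R\|_\nu^2+\xi^2\|\one_{\mathcal X\setminus U}R\|_\nu^2$.
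\end{lemma}

\begin{proof}
Consider one iteration, which changes $A$ to $A_+$. Define the pointwise errors
\[
\zeta=\max_i\|\hat A_i-R\lambda^{-r_i}\mathbf e\|,\qquad \zeta'=\max_i\|\hat\psi_i-um_i\| .
\]
The number $\max_i\|\hat A_i\|$ is within $\zeta$ of $A$, and $r$ is a candidate for $d$. Hence $|u-A|\le2\zeta$. The first $\min\{r,d\}$ records are kept and remain accurate, so $A_+\le\max\{A,u\}\le A+2\zeta$.

Suppose first that $\max\{\zeta,\zeta'\}\le\delta A$. Any $d\ne r$ would give $|u-A|\ge(1-1/\lambda)A>2\delta A$, so $d=r$ and $u=A$. The appended record is then accurate, and $A_+=A/\lambda$. Otherwise $A<\max\{\zeta,\zeta'\}/\delta$, and so $A_+\le2\max\{\zeta,\zeta'\}/\delta$. In both cases
\begin{equation}\label{eq:potential}
A_+^2\le\lambda^{-2}A^2+4\delta^{-2}(\zeta^2+\zeta'^2).
\end{equation}

Put $E=\|\one_UA\|_\nu^2$ and $J=\|\one_{\mathcal X\setminus U}R\|_\nu^2$. Each audit query has squared norm at most $E+J$. Bounding the maximum over clients by the sum gives $\|\one_U\zeta\|_\nu^2\le N\rho_\xi^2(E+J)$. Using $u\le A+2\zeta$ on $U$ and $u\le R$ elsewhere, we get
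\[
\|u\|_\nu^2\le2E+8N\rho_\xi^2(E+J)+J\le3(E+J).
\]
Since $\|m_i\|\le1$, it follows that $\|\one_U\zeta'\|_\nu^2\le3N\rho_\xi^2(E+J)$. Integrating \eqref{eq:potential} over $U$ gives
\[
E_+\le\lambda^{-2}E+\frac{16N\rho_\xi^2}{\delta^2}(E+J)
\le\lambda^{-2}E+\frac{\xi^2}{20c}(E+J)
\le\lambda^{-1}E+\frac{\xi^2}{20c}J .
\]
The last step uses $\lambda^{-1}-\lambda^{-2}=16c/(16c+1)^2\ge1/(19c)$. Now iterate from $A_0=R$, and use $\sum_{k\ge0}\lambda^{-k}=16c+1\le20c$.
\end{proof}

\begin{lemma}[Inexact central cuts]\label{lem:direct}
Consider \textsc{Direct} at a fixed point $x$. Let $F:\R^c\to\R$ be any $\mu$-strongly convex function whose minimizer $z^*$ lies in $P_0$. Suppose that, for all $t$, we have $\|\hat g_t\|\le L$ and $\hat g_t$ is within $\eta$ of a subgradient of $F$ at $z_t$. Then
\[
\|f^{\rm D}(x)-z^*\|^2\le\frac{\eta^2}{\mu^2}+\frac{4LR}\mu\Big(\frac23\Big)^{n/c}.
\]
\end{lemma}

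\begin{proof}
Write $\hat z=f^{\rm D}(x)$ and $\vartheta=(2/3)^{n/c}$. Strong convexity gives $\langle\hat g_t,z^*-z_t\rangle\le\eta\|z^*-z_t\|-\mu\|z^*-z_t\|^2$. Hence $V(z^*)\le\eta^2/(2\mu)$.

We claim that $V(\hat z)\ge-2LR\vartheta$. If some $\hat g_t$ is zero, then $V\ge0$. Otherwise (G2) shows that $P_n$ has at most a fraction $(1-1/e)^n<\vartheta^c$ of the volume of $P_0$. So some $q\in\hat z+\vartheta(P_0-\hat z)$ was removed, say at step $t$. Then $\langle\hat g_t,q-z_t\rangle>0$ and $\|q-\hat z\|\le2R\vartheta$, which proves the claim.

Finally, $V$ is $\mu$-strongly convex and $\hat z$ minimizes it over $P_0$. Therefore $\frac\mu2\|\hat z-z^*\|^2\le V(z^*)-V(\hat z)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:semi} and \ref{thm:overlap}}\label{app:semi}

We work in the setting of Theorem \ref{thm:overlap}. Theorem \ref{thm:semi} corresponds to $\kappa=1$ and $\nu=\alpha$. Note that $\nu(\mathcal X)\le1$ and $\|\cdot\|_\nu\le\|\cdot\|_{\alpha_i}\le\sqrt\kappa\|\cdot\|_\nu$. Thus $\Fit_i(\cdot,\rho/\sqrt\kappa)$ has relative error at most $\rho$ in $L^2(\nu)$, and all relative errors in this section are meant in that sense.

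At each $x$ use the functions
\[
\phi_i(z)=p_i(x)\Big(\ell_i(x,z)+\frac\mu2\|z\|^2\Big),\qquad g_i(z)=p_i(x)\big(\ell_i'(x,z)+\mu z\big).
\]
The average of the $\phi_i$ is $\mu$-strongly convex, and by \eqref{eq:pointwise} its minimizer is $f^*(x)$. Put $R_0=\kappa G/\mu$ and $\epsilon'=\epsilon\kappa^{-3/2}$. It suffices to achieve $\|f-f^*\|_\nu\le\epsilon'R_0$.

\paragraph{Step 1: the radius.} Let $v_i(x)$ be the vector $g_i(0)$ at the point $x$, so that $\|v_i\|_\nu\le\mu R_0$. Client $i$ publishes a fit $\hat v_i$ with relative error $\epsilon'/48$. Set
\[
R(x)=R_0+\frac2\mu\avg_i\|\hat v_i(x)\|,\qquad\text{so that}\qquad\|R\|_\nu\le5R_0 .
\]
Define $s(x)=\avg_i\|v_i(x)\|$, $\zeta_0(x)=\avg_i\|\hat v_i(x)-v_i(x)\|$ and $W=\{x:s(x)\le\mu R(x)\}$. Outside $W$ we have $s>\mu R\ge2(s-\zeta_0)$, and so $s<2\zeta_0$. Moreover, $\|f^*(x)\|\le s(x)/\mu$. Let $\tilde f$ be any function with $\|\tilde f(x)\|\le5R(x)$. Outside $W$, its error is at most $6s/\mu\le12\zeta_0/\mu$. Therefore
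\begin{equation}\label{eq:outside}
\|\one_{\mathcal X\setminus W}(\tilde f-f^*)\|_\nu\le\epsilon'R_0/4 .
\end{equation}
This applies to both $f^{\rm R}$ and $f^{\rm D}$.

\paragraph{Step 2: the main loop.} Run \textsc{Rewind} with relative error $\rho_1=\delta/(18\sqrt{cN})$, and let $\tilde f=f^{\rm R}$. Each iteration costs $O(\gamma^{-1}\log(2cN\kappa))$ calls per client. Lemma \ref{lem:rewind} with $U=\mathcal X$ gives $\|A_n\|_\nu\le5R_0\lambda^{-n/2}$.

By Lemma \ref{lem:envelope}, the hypotheses of Lemma \ref{lem:step} hold on $W$ with $L=\kappa(\avg_iG_i+\mu R)$, and $\|L/\mu\|_\nu\le6\kappa R_0$. Since $A_n\le R$, the pointwise error on $W$ is at most $25(cL/\mu)^{1/4}A_n^{3/4}$. H\"older's inequality gives
\[
\|\one_W(\tilde f-f^*)\|_\nu\le25c^{1/4}\|L/\mu\|_\nu^{1/4}\|A_n\|_\nu^{3/4}\le150(c\kappa)^{1/4}R_0\lambda^{-3n/8}.
\]
This is at most $\epsilon'R_0/4$ for some $n=O(c\log(2c\kappa/\epsilon))$.

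\paragraph{Step 2 for many clients.} If $\kappa=1$ and $N>1/\epsilon$, run \textsc{Direct} instead, without clipping and with $\rho=\epsilon/(8\sqrt n)$. Let $\tilde f=f^{\rm D}$. The function $\eta=\max_t\|\avg_i(\hat\psi_{i,t}-\ell_i'(\cdot,z_t))\|$ satisfies $\|\eta\|_\nu\le\sqrt n\rho G=\epsilon G/8$, and $\|\hat g_t\|\le L+\eta$ pointwise. Lemma \ref{lem:direct} and the Cauchy--Schwarz inequality give
\[
\|\one_W(\tilde f-f^*)\|_\nu^2\le\epsilon^2R_0^2/64+140R_0^2(2/3)^{n/c}.
\]
This is at most $(\epsilon R_0/4)^2$ for some $n=O(c\log(2/\epsilon))$. Each iteration costs $O(\gamma^{-1}\log(2c/\epsilon))$ calls per client.

\paragraph{Step 3: an additive ensemble.} Together with \eqref{eq:outside}, either version of Step 2 gives $\|\tilde f-f^*\|_\nu\le\epsilon'R_0/2$. In particular $\|\tilde f\|_\nu\le2R_0$, by Lemma \ref{lem:envelope}. Client 1 publishes a fit $f$ of $\tilde f$ with relative error $\epsilon'/4$. Then $\|f-f^*\|_\nu\le\epsilon'R_0$. For $\kappa=1$, this fit has $\lceil\gamma^{-1}\ln(4/\epsilon)\rceil$ terms.

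Steps 1 and 3 take two rounds and $O(\gamma^{-1}\log(2\kappa/\epsilon))$ calls per client. Adding the cost of Step 2 proves both theorems. \qed

\section{Proof of Theorem \ref{thm:lower}}

We make the oracle behave as a Gaussian channel, and then follow the standard converse for such channels with feedback \cite[Chapters 9 and 10]{ct}.

Let $\alpha$ be Lebesgue measure on $[0,1]$. On this probability space choose independent random vectors $Y_1,\dots,Y_N,Z_1,Z_2,\dots$, each with law $\mathcal N(0,I_c/c)$. Let $\ell(z,y)=-\langle z,y\rangle$, and let the label of client $i$ at $x$ be $GY_i(x)$. Assumption \ref{ass:2} holds, and $f^*=(G/\mu)\avg_iY_i$.

Fix any random choices of the algorithm, and list the calls of all clients in an order compatible with the execution. Put $\chi=1-\gamma$. Answer the $k$-th query $\psi_k$, of norm $s_k=\|\psi_k\|_\alpha$, by
\[
h_k=(1-\chi^2)\psi_k+\chi\sqrt{1-\chi^2}\,s_kZ_k .
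\]
Since the algorithm is pointwise, $\psi_k$ is a function of $Y_1,\dots,Y_N,Z_1,\dots,Z_{k-1}$, and so it is independent of $Z_k$. It follows that $\|h_k-\psi_k\|_\alpha^2=\chi^2s_k^2$, which gives \eqref{eq:oracle}, and that $\|h_k\|_\alpha^2=(1-\chi^2)s_k^2$.

Fix $i$. Write $Y_{-i}=(Y_j)_{j\ne i}$ and $H_k=(h_1,\dots,h_k)$, and let $m$ be the total number of calls. By the chain rule for mutual information,
\[
I(Y_i;H_m\mid Y_{-i})=\sum_{k=1}^mI(Y_i;h_k\mid Y_{-i},H_{k-1}).
\]
If another client makes call $k$, then $\psi_k$ is a function of $(Y_{-i},H_{k-1})$, and the term vanishes. It also vanishes if $s_k=0$. Any other term is at most the differential entropy of $h_k$ minus that of its noise part. The isotropic Gaussian maximizes entropy for a given second moment, so such a term is at most
\[
\frac c2\ln\frac{(1-\chi^2)s_k^2}{\chi^2(1-\chi^2)s_k^2}=c\ln\frac1\chi .
\]
Thus $I(Y_i;H_m\mid Y_{-i})\le M_ic\ln(1/\chi)$.

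The vector $\hat Y=\mu Nf/G-\sum_{j\ne i}Y_j$ is a function of $(H_m,Y_{-i})$. Applying the same entropy bound to $Y_i-\hat Y$ gives
\[
I(Y_i;H_m\mid Y_{-i})\ge\frac c2\ln\frac1{\E\|Y_i-\hat Y\|^2}.
\]
Hence $\|f-f^*\|_\alpha=\frac G{\mu N}\|Y_i-\hat Y\|_\alpha\ge\frac G{\mu N}\chi^{M_i}$ for every $i$. \qed

\section{Proof of Theorem \ref{thm:full}}

Take the constant radius $R=G/\mu$. We first assume \eqref{eq:oracle}. Let $f^\circ(x)$ minimize the unweighted function $\avg_i\ell_i(x,z)+\frac\mu2\|z\|^2$. Both $f^\circ(x)$ and $f^*(x)$ lie in $B(0,R)$. The unweighted function differs from the one in \eqref{eq:pointwise} by a $G\tau(x)$-Lipschitz function. Adding the strong convexity inequalities at the two minimizers gives
\begin{equation}\label{eq:circ}
\|f^\circ(x)-f^*(x)\|\le R\tau(x).
\end{equation}

\paragraph{Step 1: a coarse solution.} Let $n$ be the least integer such that
\[
\varrho:=3R(2/3)^{n/(2c)}\le\frac R4\max\{\theta/N,\epsilon\}.
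\]
Then $n=O(c\log(2\min\{N/\theta,1/\epsilon\}))$. Run the clipped version of \textsc{Direct} with $\rho=\epsilon/(4\sqrt n)$. Each iteration costs $O(\gamma^{-1}\log(2c/\epsilon))$ calls per client.

Write $\psi_{i,t}=\ell_i'(\cdot,z_t)$. Its values lie in $B(0,G)$, so clipping does not increase the error of $\hat\psi_{i,t}$. Define pointwise
\[
\zeta=\max_t\ \avg_i\min\{w_i,1\}\,\|\hat\psi_{i,t}-\psi_{i,t}\| .
\]
Since $\min\{w_i,1\}^2\le w_i$, we have $\|\zeta\|_\alpha\le\sqrt n\rho G=\epsilon G/4$. Next, use the identity
\[
\hat\psi-w\psi=\min\{w,1\}(\hat\psi-\psi)+(1-w)_+\hat\psi-(w-1)_+\psi .
\]
It shows that $\hat g_t$ is within $\zeta+G\tau$ of a subgradient of the function in \eqref{eq:pointwise}. On the set $U=\{x:\min_iw_i(x)\ge1/2\}$, the vector $\hat g_t$ is also within $2\zeta$ of a subgradient of the unweighted function. We have $\|\hat g_t\|\le2G$, so two applications of Lemma \ref{lem:direct} give the pointwise bounds
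\begin{align}
\|f^{\rm D}-f^*\|&\le R\tau+\zeta/\mu+\varrho&&\text{on }\mathcal X,\label{eq:coarse1}\\
\|f^{\rm D}-f^\circ\|&\le2\zeta/\mu+\varrho&&\text{on }U.\label{eq:coarse2}
\end{align}
If $\epsilon\ge\theta/N$, output $f^{\rm D}$. The theorem then follows from \eqref{eq:coarse1}. From now on assume $\epsilon<\theta/N$, so that $\varrho\le\theta R/(4N)$.

\paragraph{Step 2: a fine solution on $U$.} Outside $U$ we have $\tau=2\avg_i(1-w_i)_+>1/N$. Hence $\alpha(\mathcal X\setminus U)\le N^2\|\tau\|_\alpha^2$. Put $\xi=\theta/(60cN)$. Run \textsc{Rewind} for $n'$ iterations on the functions $\phi_i=\ell_i(x,\cdot)+\frac\mu2\|\cdot\|^2$, with $\rho=\rho_\xi/\sqrt{2N}$. Each iteration costs $O(\gamma^{-1}\log(2cN/\theta))$ calls per client, and every fit satisfies
\[
\|\one_U(\hat\psi-\psi)\|_\alpha^2\le2\|\hat\psi-\psi\|_{\alpha_i}^2\le2\rho^2\|\psi\|_{\alpha_i}^2\le\rho_\xi^2\|\psi\|_\alpha^2 .
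\]
Lemma \ref{lem:step} with $L=2G$ gives $\|f^{\rm R}-f^\circ\|\le30cA_{n'}$ pointwise. By Lemma \ref{lem:rewind} with $\nu=\alpha$, for some $n'=O(c\log(2c/\epsilon))$,
\begin{equation}\label{eq:fine}
\|\one_U(f^{\rm R}-f^\circ)\|_\alpha\le30cR\big(\lambda^{-n'/2}+\xi N\|\tau\|_\alpha\big)\le\frac R2\big(\epsilon+\theta\|\tau\|_\alpha\big).
\end{equation}

\paragraph{Step 3: combining the two.} Output $f(x)=\Pi_{B(f^{\rm D}(x),\varrho)}(f^{\rm R}(x))$. On $U$, the point $f^\circ$ is within $2\zeta/\mu$ of this ball by \eqref{eq:coarse2}. Projection is nonexpansive, so $\|f-f^\circ\|\le\|f^{\rm R}-f^\circ\|+2\zeta/\mu$ there. Outside $U$, \eqref{eq:coarse1} gives $\|f-f^*\|\le R\tau+\zeta/\mu+2\varrho$, and $2\varrho\le\theta R\tau/2$. Using \eqref{eq:circ} on $U$, we obtain almost everywhere
\[
\|f-f^*\|\le(1+\theta/2)R\tau+2\zeta/\mu+\one_U\|f^{\rm R}-f^\circ\| .
\]
Taking $L^2(\alpha)$ norms and applying \eqref{eq:fine} proves the error bound. The costs of Steps 1 and 2 add up to the stated bounds.

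\paragraph{The $L^\infty$ oracle.} Step 1 is unchanged, because $\|\hat\psi_{i,t}-\psi_{i,t}\|_{\alpha_i}\le\|\hat\psi_{i,t}-\psi_{i,t}\|_{\alpha_i,\infty}\le\rho G$. In Step 2, omit the audit and append the record $(\Fit_i(m_i,\delta))_i$ in each iteration. An $\alpha_i$-null subset of $U$ is $\alpha$-null, so all records are accurate almost everywhere on $U$. Thus $A_{n'}=R\lambda^{-n'}$ there, and \eqref{eq:fine} holds again. Step 3 is unchanged. \qed

\section{Proof of Theorem \ref{thm:radius}}

Let $\mathcal X=\{x_0,x_+,x_-\}$ and $\ell(z,y)=-\langle z,y\rangle$, with labels $0$, $G\mathbf e$ and $-G\mathbf e$ at the three points. Every client puts mass $1-t^2$ on $x_0$. Half of the clients put the remaining mass on $x_+$, and the other half put it on $x_-$. Then $\tau(x_\pm)=1$ and $\tau(x_0)=0$, so $\|\tau\|_\alpha=t$. By \eqref{eq:pointwise}, $f^*(x_\pm)=\pm G\mathbf e/\mu$.

On a query $\psi$, the oracle of a client in the first half returns the function $h$ with $h(x_0)=\psi(x_0)$ and $h(x_+)=h(x_-)=\psi(x_+)$. The other oracles use $\psi(x_-)$ in place of $\psi(x_+)$. Every answer is exact on the client's support, so $\gamma=1$ in both norms.

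All weak learners take the same value at $x_+$ as at $x_-$. The output of a pointwise algorithm therefore has a common value $v$ at these two points, and
\[
\|f-f^*\|_\alpha^2\ge\frac{t^2}2\Big(\|v-G\mathbf e/\mu\|^2+\|v+G\mathbf e/\mu\|^2\Big)\ge\frac{t^2G^2}{\mu^2}.
\]
This proves the theorem. \qed

\end{document}
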